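\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\qE}[1]{\langle #1\rangle_q}

\title{A Sharp Threshold at the Gaussian for Natural Gradient\\
Smoothed Functional Flows on Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Newton based smoothed functional (SF) search in which the mean and the
scale matrix of a $q$-Gaussian kernel both follow the natural gradient of the
smoothed cost, with a fixed ratio between their gains. We determine the values
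of $q$ for which this flow minimizes every convex cost on $\R^N$, smooth or not.
Let $q<1$, so that the kernel has compact support. If the gain ratio is below an
explicit bound and the initial support contains a minimizer, then the error at
time $t$ is at most $K/t$, with $K$ independent of the cost. If instead $q\ge1$,
the kernel has finite mean and $N\ge4$, then for every gain ratio there is a
convex cost on which the flow starts arbitrarily near the minimizer and converges
to a point that is not a minimizer. For the Gaussian kernel this happens for
$N\ge3$, on a nonsmooth strongly convex cost, with the flow started at the
minimizer itself. These negative results concern the flow only. For $q<1$ we also
give a stochastic algorithm that compares three cost values per update. With
exact values, $q=1-2/N$ and a minimizer in the initial support, it reaches
relative error $\varepsilon$ on any convex cost with probability $1-\delta$ in
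$O(N^3\log N\log(N/\varepsilon))$ updates, provided that
$\delta^{-1}\log(1/\varepsilon)\le e^N$.
\end{abstract}

\noindent\textbf{Keywords:} Smoothed functional algorithms, $q$-Gaussian
perturbations, natural gradient, covariance adaptation, premature convergence.

\section{Introduction}

In simulation optimization one can observe the cost of a parameter but not its
derivatives. The finite difference scheme of Kiefer and Wolfowitz~\cite{KW} needs
a number of simulations per update that grows with the dimension $N$.
Simultaneous perturbation~\cite{Spall92} and smoothed functional (SF)
methods~\cite{KK} need only two. Both have Newton based
versions~\cite{Spall00,Bhatnagar07}, which also average estimates of the Hessian.
A finite-time analysis of the SF version appears in~\cite{KB}.

Ghoshdastidar, Dukkipati and Bhatnagar~\cite{GDB12,GDB13} replaced the Gaussian
smoothing kernel by the $q$-Gaussian family. Its members have compact support for
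$q<1$ and power-law tails for $q>1$, and the tails were expected to aid
exploration. The convergence theorem in~\cite{GDB13} concerns a twice
differentiable cost and a fixed smoothing parameter, and it treats all admissible
$q$ alike. That paper closes by suggesting that the smoothing be reduced, and $q$
increased, as the search proceeds. Two questions remain. How should the smoothing
be adapted? Once it is adapted, does $q$ affect whether the search succeeds?

The first question has a canonical answer. One regards the smoothed cost as a
function of the mean and the scale matrix of the kernel, and follows its gradient
in the Fisher metric. For the Gaussian this gives a Newton method whose
perturbation covariance is the inverse of the accumulated Hessian~\cite{Khan}.
Usually after a monotone reshaping of the costs, the same update underlies natural
evolution strategies~\cite{xNES,NES}, the rank-$\mu$ update of the covariance
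matrix adaptation evolution strategy (CMA-ES)~\cite{ANOK}, and
information-geometric optimization~\cite{IGO}. Heavy-tailed versions were proposed
in~\cite{SGS}. The main danger is premature convergence, in which the kernel
collapses before its mean reaches a minimizer.

The convergence results known to us leave general convex costs open. They cover
quadratic costs and their monotone transformations~\cite{Akimoto,Beyer,Gissler},
or isotropic kernels near a smooth minimum~\cite{AAH}. Recent guarantees for wider
classes~\cite{FR,ES} concern variational inference, where an entropy term keeps
the covariance from collapsing. The related online Newton methods for bandit convex
optimization~\cite{LG,BJLR} allow nonsmooth costs, but tune their gains to the
horizon.

We answer the second question for the unregularized flow with a fixed gain ratio.
For every $q<1$, a small gain ratio makes the flow minimize every convex cost that
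has a minimizer in the initial support, at a rate independent of the cost
(Theorem~\ref{thm_pos}). For $q\ge1$ with finite mean and $N\ge4$, no gain ratio
does so (Theorem~\ref{thm_neg}). In particular, the Gaussian natural gradient flow
can converge prematurely on a strongly convex cost, and heavier tails do not cure
this. The reason is that the natural gradient adds to the Hessian recursion a
forgetting term with the sign of $1-q$. For $q<1$ we turn the analysis into a
comparison based algorithm with a linear rate of convergence
(Theorem~\ref{thm_alg}).

The use of the distance to the minimizer in the accumulated Hessian norm comes
from the analysis of online Newton methods, notably~\cite{LG}. The volume argument
for the algorithm is that of the ellipsoid method~\cite{NY}. Its exponential update
is from~\cite{xNES}, and moving away from poor samples is the idea of active
covariance adaptation~\cite{JA}. Convergence of Newton's method with line search to
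nonstationary points was shown in~\cite{Mascarenhas}. We do not improve the general
oracle complexity of convex minimization, for which about $N^2$ evaluations suffice
up to logarithmic factors~\cite{LSV}.

Section~\ref{sec_est} derives the estimates, and Section~\ref{sec_problem} defines
the flow and the algorithm. Section~\ref{sec_conv} states the convergence results,
and Section~\ref{sec_concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Natural gradient estimation using $q$-Gaussian SF}
\label{sec_est}

\subsection{$q$-Gaussian smoothed functionals}

For $q<1+2/N$ put
\[
\gamma=\frac{1-q}{N+2-Nq},\qquad m=1-N\gamma=\frac{2}{N+2-Nq},\qquad
\rho(\eta)=1-\gamma|\eta|^2 .
\]
The standard $q$-Gaussian density $G_q$ on $\R^N$ is proportional to
$\max(\rho,0)^{1/(1-q)}$, and $G_1$ is the standard Gaussian. We write $\E$ for
expectation over $\eta\sim G_q$. The mean exists if and only if $q<1+2/(N+1)$, and
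the variance is finite if and only if $q<1+2/(N+2)$. For $q<1$ the density is
log-concave and is supported on the ball $|\eta|^2\le D$, where
\[
D=1/\gamma=N+2/(1-q).
\]

Let $J:\R^N\to\R$ be a locally Lipschitz cost. When $q\ge1$ we also require
\begin{equation}\label{growth}
|\nabla J(\theta)|\le C(1+|\theta|)^{j-1}\quad\text{for some $j\ge1$ with }
\E|\eta|^j<\infty .
\end{equation}
For a mean $\theta$ and an invertible scale matrix $S$, write
$f(\eta)=J(\theta+S\eta)$. The smoothed functional is $F(\theta,S)=\E[f]$. The
choice $S=\beta I$ gives the one in~\cite{GDB13}. Define
\[
g=\E[\nabla f],\qquad H=\E[\nabla f\,\eta^T],\qquad h=\tr H .
\]

\subsection{Two-simulation estimates}

On the support of $G_q$ define the escort density $G^e=mG_q/\rho$, which is
proportional to $G_q^{\,q}$. We write $\qE{\cdot}$ for integration against $G^e$.
The next lemma is a form of Stein's identity for elliptical laws~\cite{LN}.

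\begin{lem}\label{lem_stein}
The function $G^e$ is a probability density with identity covariance, and
\begin{equation}\label{stein}
g=\qE{\eta f},\qquad H=\qE{\eta\eta^Tf}-\E[f]\,I,\qquad
\gamma h=\qE{f}-\E[f].
\end{equation}
Consequently $Q:=\qE{(\eta\eta^T-I)f}$ equals $H-\gamma hI$. If $J$ is convex, then
$H\succeq0$.
\end{lem}

Thus two simulations at $\theta\pm S\eta$, with $\eta\sim G^e$, give the unbiased
estimates
\[
\tfrac12\big(f(\eta)-f(-\eta)\big)\eta\quad\text{and}\quad
\tfrac12\big(f(\eta)+f(-\eta)\big)(\eta\eta^T-I)
\]
of $g$ and $Q$. One may instead draw $\eta\sim G_q$ and multiply by $m/\rho$. The
first estimate is then the gradient estimate of~\cite{GDB13}, up to scale. Together
the two estimate the natural gradient, as the following case of the Fisher metric of
elliptical families~\cite{BOB} shows.

\begin{lem}\label{lem_fisher}
Let $q>0$, and consider the tangent vector $(Sv,SB)$ at $(\theta,S)$, with $B$
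symmetric. The Fisher information of the law of $\theta+S\eta$ in this direction is
\[
q^{-1}\big(|v|^2+2\|B\|_F^2+(1-q)(\tr B)^2\big).
\]
The gradient of $F$ in this metric is given by $v=qg$ and $B=qQ/2$.
\end{lem}

\section{Optimization of a convex cost}
\label{sec_problem}

\subsection{Problem framework}

We minimize $J$ over $\R^N$, with no assumption of differentiability.

\begin{assumption}\label{convex}
The cost $J$ is convex and attains its minimum $J^*$ at a point $\theta^*$. If
$q\ge1$, it satisfies~\eqref{growth}.
\end{assumption}

We measure the distance to the minimizer in units of the kernel, through
\[
u=S^{-1}(\theta-\theta^*).
\]
In~\cite{GDB13}, $J$ is the long-run average cost of a parametrized Markov process
$(Y_i)$. We treat this case in Corollary~\ref{cor_noise}, the only place where the
next assumption is used. The single-stage cost $\Gamma$ may depend on $\theta$.

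\begin{assumption}\label{averaging}
There is $\sigma<\infty$ with the following property. Given any history, if the
process is run for $L$ steps with parameter $\theta$, then the average of the $L$
costs $\Gamma(\theta,Y_i)$ has conditional mean absolute error at most
$\sigma/\sqrt L$ as an estimate of $J(\theta)$.
\end{assumption}

\subsection{Proposed Newton based technique}

Fix a gain ratio $c>0$. The \emph{natural gradient SF flow} is
\begin{equation}\label{flow}
\dot\theta=-Sg,\qquad \dot S=-\tfrac c2\,SQ .
\end{equation}
It is the ODE associated with the two-simulation estimates above. For $c=1$ and
$q>0$ it is the Fisher gradient flow of $F$, up to a constant change of speed. The
same formula defines it for $q\le0$. It is invariant under affine changes of the
parameter.

To see that it is a Newton method, put $W=(SS^T)^{-1}$ and
\begin{equation}\label{tilde}
\tilde g=\E[\nabla J(\theta+S\eta)],\qquad
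\tilde H=\E[\nabla J(\theta+S\eta)\,\eta^T]\,S^{-1}=S^{-T}HS^{-1}.
\end{equation}
These depend on $S$ only through $W$. The matrix $\tilde H$ is a smoothed Hessian:
for a quadratic cost it equals $\E[\eta_1^2]\,\nabla^2J$. The flow reads
\begin{equation}\label{newton}
\dot\theta=-W^{-1}\tilde g,\qquad \dot W=c\,(\tilde H-\gamma hW).
\end{equation}
For convex costs $h\ge0$. Hence old curvature is discounted when $q<1$, kept when
$q=1$, and amplified when $q>1$.

Differences of a general convex cost have no known scale. For a stochastic
algorithm we therefore apply~\eqref{flow} to the indicator that the cost exceeds a
threshold. The step-sizes are $a$ and $b$, and $b/a$ plays the role of $c$.

\begin{alg}[Three-simulation natural gradient SF]\label{alg}
Given $q<1$, $a,b>0$, $M$, $\theta(0)$ and $S(0)$, repeat the following for
$n=0,\dots,M-1$, writing $(\theta,S)$ for $(\theta(n),S(n))$.
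\begin{enumerate}
\item Draw $\eta,\eta'$ independently from $G^e$, and set
$\ell=\max\{J(\theta),J(\theta+S\eta')\}$.
\item If $J(\theta+S\eta)>\ell$, set
\[
\theta(n+1)=\theta-aS\eta,\qquad
S(n+1)=S\exp\big(-\tfrac b2(\eta\eta^T-I)\big).
\]
Otherwise leave $\theta$ and $S$ unchanged.
\end{enumerate}
Output the point $\hat\theta$ of least observed cost among
$\theta(0),\dots,\theta(M-1)$.
\end{alg}

Under $G^e$ the direction of $\eta$ is uniform, and $|\eta|^2/D$ has the
$\mathrm{Beta}(N/2,1/(1-q))$ law. The exponential is a multiple of $I$ plus a
rank-one matrix. An update thus takes $O(N^2)$ operations and needs no matrix
inversion or projection.

\section{Convergence of the flow and the algorithm}
\label{sec_conv}

\begin{lem}\label{lem_exist}
Under Assumption~\ref{convex}, the flow~\eqref{flow} has a unique solution for all
$t\ge0$, and
\begin{equation}\label{energy}
-\dot F=|g|^2+\tfrac c2\big(\|H\|_F^2-\gamma h^2\big).
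\end{equation}
\end{lem}

\subsection{Compactly supported kernels}

For $q<1$ the forgetting term in~\eqref{newton} keeps $u$ bounded. The smoothed cost
then satisfies a gradient dominance inequality along the whole trajectory.

\begin{thm}\label{thm_pos}
Let $q<1$ and $0<c\le1/(12D^2)$, and let Assumption~\ref{convex} hold. Suppose that
$|u(0)|^2\le3D/c$, which holds in particular if $\theta^*$ lies in the initial
support. Then $|u(t)|^2\le3D/c$ for all $t$, and
\[
J(\theta(t))-J^*\le F(\theta(t),S(t))-J^*\le\frac Kt,\qquad
K=\frac{3D+N(N+2-Nq)}{c}.
\]
Moreover, $F-J^*$ is at most $e^{-s/\sqrt K}$ times its initial value, where
$s=\int_0^t(-\dot F)^{1/2}$ is the length of the trajectory in the metric for
which~\eqref{flow} is a gradient flow.
\end{thm}

\subsection{Gaussian and heavy-tailed kernels}

The counterexamples rest on a planar cost with a narrow curved ridge of high
curvature. A Newton method with accumulated Hessians follows this ridge to its tip,
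although the tip is not a minimizer. The next lemma states that this behavior
survives a small amount of smoothing and small errors.

\begin{lem}\label{lem_trap}
Let $N\ge2$, $q<1+2/(N+2)$ and $c>0$. There exist
\begin{itemize}
\item a strongly convex $\psi:\R^2\to\R$ of quadratic growth with $\min\psi<0$,
\item a point $z_0$, a matrix $U_0\succ0$ with $(U_0)_{22}=1$, and a neighborhood
$\mathcal O$ of $(z_0,U_0)$,
\item constants $\beta_0,C>0$,
\end{itemize}
with the following property. On an interval starting at $t_1$, let $z=(x,w)$ and
$U\succ0$ solve
\[
\dot z=-rU^{-1}(\tilde g_\psi+\xi),\qquad \dot U=cr(\tilde H_\psi+\Xi).
\]
Here $r>0$, $\beta>0$, $\xi$ and $\Xi=\Xi^T$ are continuous in $t$, and
$\tilde g_\psi,\tilde H_\psi$ are given by~\eqref{tilde} for $\psi$ at $z$, using
two coordinates of $\eta$ and $SS^T=\beta U^{-1}$. Put $\omega_1=U_{22}(t_1)$.
Suppose that $(z,U/\omega_1)\in\mathcal O$ at time $t_1$, and that throughout the
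interval
\begin{equation}\label{traphyp}
\beta\le\beta_0\omega_1,\qquad |\xi|\le\beta_0|x|,\qquad \|\Xi\|\le\beta_0 .
\end{equation}
Then throughout the interval
\begin{equation}\label{trapconc}
\psi(z)\ge0,\quad |z|\le C,\quad \|\beta U^{-1}\|\le Cx^2,\quad
0<\frac1x\le C\Big(1+\frac1{\omega_1}\int_{t_1}^tr\Big).
\end{equation}
If the interval is unbounded, then $z(t)$ converges.
\end{lem}

To enter this trap, the flow must first make $|u|$ large. Theorem~\ref{thm_pos}
rules that out under its hypotheses. For $q>1$, curvature in an additional
coordinate shrinks the kernel in all directions, which makes $|u|$ large. For $q=1$,
a slowly widening valley carries the mean away from the minimizer.

\begin{thm}\label{thm_neg}
Fix $c>0$, $r_0>0$ and an initial condition $(\theta(0),S(0))$. Suppose that
\begin{enumerate}
\item[(i)] $N\ge3$ and $1\le q<1+\frac2{N+2}$, or
\item[(ii)] $1+\frac{2}{2N-1}<q<1+\frac2{N+1}$.
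\end{enumerate}
Then there is a cost satisfying Assumption~\ref{convex}, with a unique minimizer and
$|u(0)|\le r_0$, for which $\theta(t)$ converges to a point $\bar\theta$ with
$J(\bar\theta)>J^*$. In case (i) the cost is strongly convex, and in case (ii) it is
piecewise linear. For $q=1$ one can take $\theta^*=\theta(0)$.
\end{thm}

The two ranges overlap when $N\ge4$. Theorems~\ref{thm_pos} and~\ref{thm_neg}
therefore give our main conclusion.

\begin{cor}\label{cor_iff}
Let $N\ge4$ and $q<1+2/(N+1)$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is $c>0$ such that $J(\theta(t))\to J^*$ for every cost satisfying
Assumption~\ref{convex} and every initial condition with $|u(0)|\le1$.
\item[(b)] $q<1$.
\end{enumerate}
\end{cor}

The upper bound on $q$ loses nothing. For larger $q$, which includes the Cauchy
kernel, $F$ is infinite for every nonconstant convex cost with a minimizer.

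\subsection{The stochastic algorithm}

For bounded measurable $f$, we define $g$ and $H$ by~\eqref{stein} and put
$h=\tr H$. We write $G_q(A)$ and $G^e(A)$ for the probabilities of a set $A$.

\begin{lem}\label{lem_set}
Let $q<1$. Let $\cK$ be a closed convex set containing $0$ and $-u$, and let $f$ be
the indicator of its complement $\cK^c$. Put $P=g^Tu+h$. Then:
\begin{enumerate}
\item[(a)] $h\ge0$ and $P\ge0$;
\item[(b)] $u^THu\le\Lambda|u|(P+h)+3e^{-\Lambda^2/4}|u|^2$ for every $\Lambda>0$;
\item[(c)] $h\ge1/180$ if $1/16\le G^e(\cK^c)\le1/8$.
\end{enumerate}
\end{lem}

Let $E_0=\{\theta(0)+S(0)\eta:|\eta|^2\le D\}$ denote the initial support.

\begin{thm}\label{thm_alg}
There are absolute constants $C_1,C_2,C_3$ for which the following holds. Let
$N\ge2$, $q<1$ and $\varepsilon,\delta\in(0,1/2)$, and choose
\[
a=\frac1{C_2(D+\log(M/\delta))},\qquad b=\frac{a}{C_1D\log D},\qquad
M\ge\frac{C_3N}{mb}\log\frac D\varepsilon .
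\]
Let $J$ be continuous with convex sublevel sets. Let $v$ be a level such that
$\vol(E_0\cap\{J\le v\})\ge\varepsilon^N\vol(E_0)$ and $\{J=w\}$ is a null set for
every $w>v$. Then Algorithm~\ref{alg}, run with exact values, has
$J(\hat\theta)\le v$ with probability at least $1-\delta$.

In particular, if Assumption~\ref{convex} holds with $\theta^*\in E_0$, and
$V=\max_{E_0}J-J^*$, then $J(\hat\theta)-J^*\le\varepsilon V$ with probability at
least $1-\delta$.
\end{thm}

The ratio $b/a$ depends neither on the accuracy nor on the horizon. For $q=1-2/N$ we
have $D=2N$ and $m=1/2$. One can then take $M=O(N^3\log N\log(N/\varepsilon))$
whenever $\delta^{-1}\log(1/\varepsilon)\le e^N$.

\begin{cor}\label{cor_noise}
Let $0\le q<1$, and let Assumptions~\ref{convex} and~\ref{averaging} hold with
$\theta^*\in E_0$ and $V>0$. Take the parameters of Theorem~\ref{thm_alg}, and
replace each value of $J$ by an average over
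\[
L\ge C_4\,\frac{\sigma^2M^4D^2\log D}{\delta^4\varepsilon^2V^2}
\]
steps of the process, where $C_4$ is an absolute constant. Then
$J(\hat\theta)-J^*\le2\varepsilon V$ with probability at least $1-4\delta$.
\end{cor}

\section{Conclusions}
\label{sec_concl}

When the smoothing is adapted by the natural gradient, the value of $q$ decides
whether the flow is reliable on convex costs. Compactly supported kernels succeed
if the gain ratio is small and the initial support contains a minimizer. In
dimension at least four, Gaussian and heavy-tailed kernels with finite mean can fail
for every fixed gain ratio.

Several questions remain open. The counterexamples are nonsmooth and concern the
flow~\eqref{flow} on the raw cost. They do not cover rank based weights or the
step-size control of CMA-ES. We do not know the largest safe gain ratio for $q<1$,
nor whether the Gaussian flow can fail in the plane when started near the minimizer.
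It would also be useful to know whether an update as simple as Algorithm~\ref{alg}
can attain a number of evaluations nearly quadratic in $N$.

\appendix
\section{Details of convergence analysis}
\label{app}

\subsection*{The estimates and the flow}

\begin{proof}[Proof of Lemma~\ref{lem_stein}]
Differentiation gives $\nabla G_q=-\eta G^e$. For $q<1$, the density $G_q$ vanishes
on the boundary of its support and has an integrable gradient. For $q\ge1$,
integrability follows from~\eqref{growth}. Integration by parts therefore gives
\begin{equation}\label{ibp}
\E[\nabla\phi]=\qE{\eta\phi}
\end{equation}
for $\phi=f$ and $\phi=\eta_if$. These are the first two identities
in~\eqref{stein}. Next, $\gamma|\eta|^2G^e=G^e-mG_q$ and $m+N\gamma=1$. Taking the
trace of the second identity thus gives the third. The choice $f=1$ shows that
$G^e$ has mass one and covariance $I$.

Finally, $v^THv=\E[(v^T\nabla f)(v^T\eta)]$. If $f$ is convex, then $v^T\nabla f$ is
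nondecreasing in the direction $v$. Pairing $\eta$ with its reflection in $v^\perp$
shows that the expectation is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_fisher}]
Put $X=v+B\eta$. The score is $m\eta^TX/\rho-\tr B$, and its first term has mean
$\tr B$. For $q>0$ we have $\nabla G^e=-qm^2\eta G_q/\rho^2$. Integrating by parts,
\[
q\,\E\big[(m\eta^TX/\rho)^2\big]=\qE{\operatorname{div}((\eta^TX)X)}
=|v|^2+2\|B\|_F^2+(\tr B)^2 .
\]
This gives the metric. The differential of $F$ is $g^Tv+\tr(HB)$. Hence the gradient
satisfies $v=qg$ and $2B+(1-q)(\tr B)I=qH$. Since $\tr Q=mh$ and $\gamma=(1-q)m/2$,
the solution is $B=qQ/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_exist}]
The integrals $\qE{\eta f}$ and $\qE{(\eta\eta^T-I)f}$ are locally Lipschitz in
$(\theta,S)$. For $q\ge1$ this uses~\eqref{growth}, and for $q>1$ also the
boundedness of $|\eta|^2G^e/G_q$. So there is a unique local solution.
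Differentiation under the expectation gives $\dot F=-|g|^2-\frac c2\tr(HQ)$, which
is~\eqref{energy}.

We have $\|H\|_F^2-\gamma h^2\ge\min(m,1)\|H\|_F^2$ and $F\ge J^*$. Hence $g$ and
$Q$ are square integrable in time. By Gronwall's inequality, $S$, $S^{-1}$ and
$\theta$ are bounded on bounded intervals, so the solution is global.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_pos}]
The function $f$ has a minimum at $-u$. Put $A=(\eta+u)^T\nabla f$,
$B=\eta^T\nabla f$ and $P=\E A=g^Tu+h$. By convexity and Jensen's inequality,
\[
A\ge f(\eta)-J^*\ge0,\qquad P\ge F-J^*\ge f(0)-J^*,\qquad
B\ge f(\eta)-f(0)\ge-P .
\]
Since $\E B=h$, we get $\E|B|\le h+2P$. As $|\eta|\le\sqrt D$,
\[
u^THu=\E[(A-B)\,u^T\eta]\le\sqrt D\,|u|\,(3P+h).
\]
By~\eqref{flow}, $\dot u=-g+\frac c2Qu$. Therefore
\[
\frac{d}{dt}|u|^2\le-2(P-h)+c\sqrt D\,|u|(3P+h)-\frac{c\,h}{D}|u|^2 .
\]
Let $R^2=3D/c$, so that $c\sqrt D R\le1/2$. If $R\le|u|\le4R/3$, the right side is
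at most
\[
-2P+2h+\tfrac23(3P+h)-3h=-h/3\le0 .
\]
Hence $|u|\le R$ for all time.

It follows that $F-J^*\le R|g|+h$. Since $\|H\|_F^2\ge h^2/N$,
equation~\eqref{energy} gives $-\dot F\ge|g|^2+cmh^2/(2N)$. By the Cauchy--Schwarz
inequality,
\[
(F-J^*)^2\le\Big(R^2+\frac{2N}{cm}\Big)(-\dot F)=-K\dot F .
\]
Integrating in $t$ gives the first bound, and integrating in $s$ gives the second.
\end{proof}

\subsection*{The counterexamples}

\begin{proof}[Proof of Lemma~\ref{lem_trap}]
\emph{Step 1: the cost.} Put $v_q=\E\eta_1^2$, $\alpha=cv_q$ and
$A=\alpha(2+\alpha)$. For small $\zeta,\mu>0$, to be chosen in this order, let
\[
\kappa(p)=\tfrac12(p+\zeta A-\zeta^2p^2),\qquad
\varphi(x,w)=\max_{\alpha/2\le p\le2\alpha}\{pw+\kappa(p)x^2\},\qquad
\psi=\varphi+\mu w^2 .
\]
For small $\zeta$, the function $\kappa$ is positive on $[\alpha/2,2\alpha]$. So
$\psi$ is strongly convex, and it has quadratic growth. Since
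$\varphi(0,w)=\alpha w/2$ for $w<0$, we have $\min\psi<0$.

Define the \emph{ridge} as the set where $x>0$ and $p:=(w+x^2/2)/(\zeta x)^2$ lies in
$(\alpha/2,2\alpha)$. On the ridge this $p$ is the maximizer, $\varphi$ is smooth,
and $\varphi=\frac12(\zeta A+\zeta^2p^2)x^2>0$. With $k=(\zeta x)^{-2}$ and
$n=(1-2\zeta^2p)x$,
\[
\nabla\varphi=\begin{pmatrix}2\kappa x\\ p\end{pmatrix},\qquad
\nabla^2\varphi=\begin{pmatrix}2\kappa+kn^2&kn\\ kn&k\end{pmatrix}.
\]

\emph{Step 2: rescaling.} Let $T=\operatorname{diag}(x,x^2)$, so that
$\varphi(T\,\cdot)=x^2\varphi(\cdot)$. Put $\omega=U_{22}$, $\Omega=\omega x^4$ and
\[
\hat z=T^{-1}z,\quad \hat U=\frac{TUT}{\Omega},\quad
\hat g=\frac{T(\tilde g_\psi+\xi)}{x^2},\quad
\hat H=\frac{T(\tilde H_\psi+\Xi)T}{v_qx^2}.
\]
Let a prime denote differentiation in the time $s$ defined by
$ds=\alpha rk\,dt/\omega$. The equations become
\[
T^{-1}z'=-\frac{\zeta^2}{\alpha}\hat U^{-1}\hat g,\qquad
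\frac{TU'T}{\Omega}=\zeta^2\hat H .
\]
The state $\chi=(\hat z,\hat U)$ is three-dimensional, because
$\hat z_1=\hat U_{22}=1$. The last display shows that $\chi'$, $(\log x)'$ and
$(\log\Omega)'$ are continuous functions of $(\chi,\hat g,\hat H)$ alone.

\emph{Step 3: exact derivatives.} Suppose first that $\hat g=\nabla\varphi(\hat z)$
and $\hat H=\nabla^2\varphi(\hat z)$. Then $Uz'=-\omega\nabla\varphi/(\alpha k)$ and
$U'=\omega\nabla^2\varphi/k$. Write
\[
U=\omega\begin{pmatrix}\bar n^2+B/k&\bar n\\ \bar n&1\end{pmatrix},\qquad
\bar n=n+\zeta x\lambda .
\]
For fixed $\zeta>0$, the variables $(p,\lambda,B)$ are smooth coordinates for
$\chi$. The equation for $U$ gives
\[
\omega'=\omega,\qquad \bar n'=n-\bar n,\qquad
(\omega B/k)'=(\omega/k)(2\kappa+\lambda^2).
\]
The equation for $z$ gives $w'+\bar nx'=-p/(\alpha k)$ and
$\alpha Bx'=-(2\kappa x-\bar np)$. The latter says that
\[
x'=-\zeta xV,\qquad V:=\frac{A+\zeta p^2-p\lambda}{\alpha B}.
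\]
Using also $p'=k(w'+nx')$, we obtain the closed system
\begin{align*}
p'&=\lambda V-p/\alpha,\\
\lambda'&=(1-2\zeta^2p)V-\lambda+2\zeta p'+\zeta\lambda V,\\
B'&=2\kappa(p)+\lambda^2-B+2\zeta VB .
\end{align*}
Its right side is smooth in $\zeta$ at $\zeta=0$. There it has the equilibrium
$(p,\lambda,B)=(\alpha,1,1+\alpha)$, at which $V=1$. With $\vartheta=1/(1+\alpha)$,
the Jacobian in the variables $(p/\alpha,\lambda,B)$ is
\[
\begin{pmatrix}
-(1+\vartheta)/\alpha&(1-\vartheta)/\alpha&-\vartheta/\alpha\\
-\vartheta&-1-\vartheta&-\vartheta\\
\alpha&2&-1
\end{pmatrix}.
\]
Its characteristic polynomial, multiplied by $\alpha$, is
\[
\alpha X^3+2(1+\alpha)X^2+(6+\alpha)X+3(1+\vartheta).
\]
All coefficients are positive, and
$2(1+\alpha)(6+\alpha)>6\alpha>3\alpha(1+\vartheta)$. By the Routh--Hurwitz
criterion, all roots have negative real part.

By the implicit function theorem, we can fix a small $\zeta>0$ for which there is a
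linearly stable equilibrium $\chi_0$ on the ridge, with $B>0$ and $0<4\zeta V<1$. A
quadratic Lyapunov function gives a small closed ellipsoid $\mathcal B$ around
$\chi_0$ on whose boundary the vector field points strictly inward. We take it so
small that on $\mathcal B$ the point $\hat z$ is on the ridge, $\hat U\succ0$, and
\begin{equation}\label{signs}
(\log x)'=-\zeta V<0,\qquad (\log\Omega)'=1-4\zeta V>0 .
\end{equation}

\emph{Step 4: perturbation.} By Step 2 and compactness, there is $\epsilon_0>0$ with
the following property. The strict inward pointing and the strict signs
in~\eqref{signs} hold uniformly whenever $(\hat g,\hat H)$ is within $\epsilon_0$ of
$(\nabla\varphi(\hat z),\nabla^2\varphi(\hat z))$.

Let $(z_0,U_0)$ correspond to $\chi_0$ with $x=\omega=1$. Choose $\mathcal O$ so that
on it $1/2<x<2$ and $\chi$ is interior to $\mathcal B$. Suppose that
\begin{equation}\label{boot}
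\chi\in\mathcal B,\qquad 0<x\le2,\qquad \Omega\ge\omega_1/16 .
\end{equation}
Then the term $\mu w^2$ contributes $O(\mu)$ to $(\hat g,\hat H)$, and the errors
$\xi,\Xi$ contribute $O(\beta_0)$. The contributions of $\varphi$ are
\[
\E[\nabla\varphi(\hat z+\hat S\eta)]\quad\text{and}\quad
v_q^{-1}\E[\nabla\varphi(\hat z+\hat S\eta)\eta^T]\hat S^{-1},\qquad
\hat S=(\beta/\Omega)^{1/2}\hat U^{-1/2},
\]
where $\beta/\Omega\le16\beta_0$. The gradient of $\varphi$ is smooth near $\hat z$
and grows at most linearly. So, uniformly on $\mathcal B$,
\begin{equation}\label{calm}
|\nabla\varphi(\hat z+v)-\nabla\varphi(\hat z)|\le C|v|\quad
\text{for almost every }v\in\R^2 .
\end{equation}
Since $\eta$ has mean zero and finite variance, dominated convergence shows that the
two contributions tend to $\nabla\varphi(\hat z)$ and $\nabla^2\varphi(\hat z)$ as
$\beta_0\to0$, uniformly on $\mathcal B$.

Fix $\mu$ and $\beta_0$ so that the total error is below $\epsilon_0$. As long
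as~\eqref{boot} holds, $\chi$ cannot leave $\mathcal B$, $x$ decreases and $\Omega$
increases. Also $ds/dt=\alpha rx^2/(\zeta^2\Omega)$, whence
$\frac d{dt}x^{-2}\le Cr/\omega_1$. So $x$ cannot reach zero in finite time,
and~\eqref{boot} holds throughout. The bounds~\eqref{trapconc} follow, using
$\beta U^{-1}=T\hat S^2T$ for the third one.

If $s\to\infty$, then $x\to0$ and hence $z\to0$. Otherwise $\chi$ and $\log x$
converge, because their derivatives in $s$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_neg}]
By affine invariance we may choose the initial condition. Put
$r(t)=\exp(c\gamma\int_0^th)$ and $U=rW$. Then~\eqref{newton} becomes
\begin{equation}\label{Uform}
\dot\theta=-rU^{-1}\tilde g,\qquad \dot U=cr\tilde H,\qquad SS^T=rU^{-1},\qquad
r=\Big(\frac{\det U}{\det U(0)}\Big)^{\gamma}.
\end{equation}
The last identity holds because $\frac d{dt}\log\det U=ch$. The matrix $U$ is
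nondecreasing, and $r$ is nonincreasing since $\gamma\le0$. Write
$t^*=\int_0^tr$.

Each cost below is even in each coordinate of a vector $y$. We start at $y=0$, with
$U$ block diagonal and its $y$-block equal to $I$. By symmetry and uniqueness, $y$
stays at zero, $U$ stays block diagonal, and its $y$-block stays diagonal. In each
case $L$ is a large parameter.

\emph{Case (ii).} Let $J(x,y)=|x-r_0|+L\sum_{i=1}^{N-1}|y_i|$, with $\theta(0)=0$ and
$U(0)=I$. The $y$-block of $U$ is $\omega I$, and $r\le\omega^{(N-1)\gamma}$. Hence
\[
\frac{d\omega}{dt^*}=cL\,\E|\eta_1|\sqrt{\omega/r}
\ge cL\,\E|\eta_1|\;\omega^{(1+(N-1)|\gamma|)/2}.
\]
The lower bound on $q$ says that $(N-1)|\gamma|>1$, so the exponent exceeds one. As
$\omega$ is finite at all times, $t^*=O(1/L)$ uniformly in $t$. Since
$|dx/dt^*|\le1$, the coordinate $x(t)$ converges to a limit below $r_0/2$ when $L$ is
large.

\emph{Case (i) with $q>1$.} Take $\psi$ from Lemma~\ref{lem_trap}, with minimizer
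$z^*$. Let $J(z,y)=\psi(z)+L|y|^2$, where $y\in\R^{N-2}$. Start at $z_0$ with
$z$-block $U_z(0)=\omega_0U_0$, where $\omega_0$ is so small that $|u(0)|\le r_0$.
The $y$-block of $U$ is $(1+2\alpha Lt^*)I$, where $\alpha=c\,\E\eta_1^2$. Thus
$r\le(1+2\alpha Lt^*)^\gamma$.

By~\eqref{calm}, $\tilde g_\psi$ and $\tilde H_\psi$ are bounded uniformly in
$r\in(0,1]$ while $(z,U_z)$ is near its initial value. So there is $t_1^*>0$,
independent of $L$, such that for $t^*\le t_1^*$ the matrix $U_z$ stays bounded and
$(z,U_z/(U_z)_{22})$ stays in $\mathcal O$. On this range $r$ is bounded below
by~\eqref{Uform}, so $t^*$ reaches $t_1^*$ at a finite time $t_1$. For large $L$ we
have $r\le\beta_0\omega_0$ from then on. Lemma~\ref{lem_trap} applies with $\beta=r$,
$\xi=0$ and $\Xi=0$. Hence $z(t)$ converges to a point at which
$\psi\ge0>\psi(z^*)$.

\emph{Case (i) with $q=1$.} Now $U=W$. Start at $z^*$ with $U_z(0)=U_0/\beta_0$. Put
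$\nu=U_z(0)(z_0-z^*)$ and $\tau=L^{-3/2}e^{-2cL}$, and define
\[
J(z,y)=\phi\big(y_1,\,L+\nu^T(z-z^*)\big)+\tau\big(\psi(z)+|y|^2\big),\qquad
\phi(y,b)=\max_{|p|\le1}\big(py-\tfrac12p^2b\big).
\]
The function $\phi$ is convex, Lipschitz and nonnegative. It equals $y^2/(2b)$ for
$b>|y|$. So $J$ is strongly convex, and its minimizer is the starting point
$(z^*,0)$.

Let $\omega$ be the entry of $U$ for $y_1$. Under the kernel, the arguments $y$ and
$b$ of $\phi$ are independent Gaussians. The first has mean $0$ and variance
$1/\omega\le1$. The second has mean $L+\nu^T(z-z^*)$ and variance
$\sigma_b^2=\nu^TU_z^{-1}\nu$, which is nonincreasing. The maximizer in $\phi$ is
$p=y/b$ if $b>|y|$, and $p=\operatorname{sign}y$ otherwise. The flow reads
\[
\dot z=-U_z^{-1}(\tau\tilde g_\psi-A_1\nu),\qquad
\dot U_z=c(\tau\tilde H_\psi+A_2\nu\nu^T),\qquad
\dot\omega=c(A_3+2\tau),
\]
where
\[
A_1=\tfrac12\E[p^2],\qquad A_2=\E[y^2b^{-3};\,b>|y|],\qquad A_3=\omega\,\E[py].
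\]
The expression for $A_2$ comes from integration by parts in $b$.

We estimate these quantities as $L\to\infty$, uniformly for $z$ in a fixed bounded
set. The probability of $\{b<L/2\}$ and the density of $b$ on that set are both at
most $\sigma_be^{-L^{3/2}}$. Since $\int_{|y|}^\infty y^2b^{-3}db=1/2$,
\begin{equation}\label{A12}
A_1\le\frac{2}{L^2\omega}+\sigma_be^{-L^{3/2}},\qquad
A_2\le\frac{8}{L^3\omega}+\sigma_be^{-L^{3/2}} .
\end{equation}
The event $\{|b-L|\le L^{4/5},\ |y|\le L/2\}$ fails with probability at most
$e^{-L^{3/2}}$, and on it $p=(1+o(1))y/L$. As $py\ge0$, we always have
$A_3\ge1/(2L)$. While $\omega\le e^{2cL}$, the complement of the event is negligible,
and
\begin{equation}\label{A13}
A_1=\frac{1+o(1)}{2L^2\omega},\qquad A_3=\frac{1+o(1)}{L}.
\end{equation}

Let $t_1$ be the time at which $\omega=e^{2cL}$. Consider $t\le t_1$, up to the exit
of $(z,U_z)$ from a small fixed compact neighborhood of
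$[z^*,z_0]\times\{U_z(0)\}$. On this neighborhood $\tilde g_\psi$ and $\tilde H_\psi$
are bounded. By~\eqref{A12} and~\eqref{A13}, $\dot\omega=(1+o(1))c/L$ and
\[
\tau t=O(L^{-1/2}),\qquad \int_0^tA_2=o(1),\qquad
\int_0^tA_1=\frac{\log\omega}{2cL}+o(1).
\]
Consequently
\[
U_z=U_z(0)+o(1),\qquad z=z^*+\frac{\log\omega}{2cL}(z_0-z^*)+o(1).
\]
For large $L$ there is therefore no exit before $t_1$. At time $t_1$ we have
$(z,U_z/(U_z)_{22})\in\mathcal O$ and $\tau t_1=(1+o(1))/(c\sqrt L)$.

From $t_1$ on, we apply Lemma~\ref{lem_trap} with its $r$ equal to $\tau$, and with
$\beta=1$, $\xi=-A_1\nu/\tau$ and $\Xi=A_2\nu\nu^T/\tau$. The first condition
in~\eqref{traphyp} holds because $\omega_1\ge1/\beta_0$. The other two hold strictly
at $t_1$ by~\eqref{A12}. On any interval $[t_1,t_2]$ on which they hold,
\eqref{trapconc} shows that $z$ is bounded, $\sigma_b\le Cx$ and
$1/x\le C(1+\tau t)$, with constants independent of $L$. Also $\omega\ge ct/(2L)$.
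So~\eqref{A12} gives
\[
\frac{A_1+A_2}{\tau x}\le C\,\frac{1+\tau t}{L\tau t}+\frac{Ce^{-L^{3/2}}}{\tau}
=O(L^{-1/2}),
\]
uniformly in $t_2$. For large $L$ the two conditions thus hold strictly on
$[t_1,t_2]$, and by continuity they hold for all $t\ge t_1$. Hence $z(t)$ converges
to a point at which $J\ge\tau\psi\ge0>\tau\psi(z^*)=J^*$.
\end{proof}

\subsection*{The stochastic algorithm}

Under $G^e$, the variable $\eta_1^2/D$ has the $\mathrm{Beta}(1/2,(D-1)/2)$ law.
This and the law of $|\eta|^2/D$ give
\begin{equation}\label{moments}
\qE{\eta_1^{2j}}\le(2j-1)!!,\qquad \qE{(|\eta|^2-N)^2}\le2Nm .
\end{equation}
We use two facts about a log-concave probability measure $G$ and a convex set $A$.
First, $s\mapsto\log G(sA)$ is concave~\cite{Prekopa}. Second, by Borell's
lemma~\cite{Borell}, if $A$ is symmetric and $G(A)>1/2$, then
$G((sA)^c)\le(G(A^c)/G(A))^{(s+1)/2}$ for $s\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem_set}]
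By bounded convergence in~\eqref{stein}, it suffices to prove (a) and (b) for
$f=\min\{1,j\operatorname{dist}(\cdot,\cK)\}$ and to let $j\to\infty$. Since $\cK$
contains $0$ and $-u$, both $\eta^T\nabla f$ and $(\eta+u)^T\nabla f$ are
nonnegative. Their means are $h$ and $P$. This proves (a) and shows that
$\E|u^T\nabla f|\le P+h$.

Write $\xi=u^T\eta=\xi_1+\xi_2$, where $\xi_1$ is $\xi$ truncated to
$[-\Lambda|u|,\Lambda|u|]$. In $u^THu=\E[\xi\,u^T\nabla f]$, the part with $\xi_1$ is
at most $\Lambda|u|(P+h)$. We have $0\le f\le1$ and $u^T\nabla\xi_2\ge0$.
So~\eqref{ibp} gives
\[
\E[\xi_2\,u^T\nabla f]\le\E[u^T\nabla(f\xi_2)]=\qE{f\xi\xi_2}
\le|u|^2e^{-\Lambda^2/4}\qE{\eta_1^2e^{\eta_1^2/4}} .
\]
By~\eqref{moments}, the last factor is at most its Gaussian value $2^{3/2}<3$. This
proves (b).

For (c), the third identity in~\eqref{stein} gives
$G_q(\cK^c)=G^e(\cK^c)-\gamma h\le1/8$. Thus $\cK\cap(-\cK)$ has $G_q$-measure at
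least $3/4$, and Borell's lemma gives $G_q((7\cK)^c)\le1/81$. Differentiating
$G_q(s\cK)=\int_\cK s^NG_q(s\eta)\,d\eta$ at $s=1$ gives $h$. By concavity,
\[
h\ge\frac{G_q(\cK)}{6}\log\frac{G_q(7\cK)}{G_q(\cK)}
\ge\frac18\big(G_q(7\cK)-G_q(\cK)\big)
\ge\frac18\Big(\frac1{16}-\gamma h-\frac1{81}\Big).
\]
Since $\gamma\le1$, we obtain $9h\ge1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_alg}]
Let $X=E_0\cap\{J\le v\}$, and let $T$ be the first $n$ with $J(\theta(n))\le v$. We
show that $\Pr(T\ge M)\le\delta$. Put $h_0=1/2880$, $\Lambda^2=C_1(\log D)/24$ and
$R=12\Lambda D$. Then
\begin{equation}\label{params}
bR^2=6aD,\qquad 2b\Lambda R=a .
\end{equation}
Since $D\ge2$, we can fix $C_1$ so that $\Lambda\ge1$ and
$72De^{-\Lambda^2/4}\le h_0$. We take $C_2$ so large that $10aD\le h_0$, and enlarge
it below. In particular $bD\le1$.

\emph{Step 1: the threshold.} Fix $n<T$ and condition on the past. Let
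$\cK=\{f\le\ell\}$, which depends on $\eta'$. Let $\iota$ be the indicator of
$\eta\notin\cK$, and let $g,H,h$ refer to this indicator. The convex set
$\{f<f(0)\}$ does not contain the origin, so it has $G^e$-measure at most $1/2$. The
level sets at or above $f(0)$ are null. Hence $G^e(\cK^c)$ lies in $[1/16,1/8]$ with
probability $1/16$. By Lemma~\ref{lem_set}, $h\ge0$, and its mean over $\eta'$ is at
least $h_0$.

\emph{Step 2: points of $X$ stay close.} Fix $x\in X$, and put $u=S^{-1}(\theta-x)$,
$Z=|u|^2$ and $\xi=u^T\eta$. For $n<T$, the set $\cK$ contains $-u$. With
$A=\eta\eta^T-I$, an update replaces $Z$ by $(u-a\eta)^Te^{bA}(u-a\eta)$. We have
\[
e^{bA}\preceq I+bA+b^2A^2,\qquad |Au|^2\le D\xi^2+Z,\qquad |A\eta|^2\le D^3,
\]
and $2ab|u^TA\eta|\le a^2D+b^2D\xi^2$. Expanding, the increment of $Z$ is at most
\[
Y=\iota\big[-2a\xi+b(\xi^2-Z)+5a^2D+3b^2D\xi^2+2b^2Z\big].
\]
By Lemma~\ref{lem_stein}, the mean of $Y$ over $\eta$ is at most
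\[
-2a(P-h)+b\big(u^THu-hZ/D\big)+5D(a^2+b^2Z).
\]
Suppose that $R^2\le Z\le4R^2$. By Lemma~\ref{lem_set}(a,b) and~\eqref{params}, this
is at most
\[
-aP-3ah+72aDe^{-\Lambda^2/4}+10a^2D\le-3ah+2ah_0 .
\]
Averaging over $\eta'$, the conditional mean of $Y$ is at most $-ah_0$.

For $Z\le4R^2$, the bound $|\xi|\le2R\sqrt D$ and~\eqref{params} give
$|Y|\le CaR^2$. By~\eqref{moments}, the conditional second moment of $Y$ is at most
$Ca^2R^2$. Here $C$ is an absolute constant that does not depend on $C_2$. Take
$\lambda=\kappa/(aR^2)$ with $\kappa=h_0/C$, and use $e^y\le1+y+y^2$ for $y\le1$. The
conditional mean of $e^{\lambda Y}$ is then at most one whenever $n<T$ and
$R^2\le Z\le4R^2$.

Initially $Z\le D<R^2$. For large $C_2$, each excursion of $Z$ above $R^2$ starts
below $2R^2$. By the maximal inequality for supermartingales, an excursion starting at
a given time exceeds $4R^2$ by time $T$ with probability at most $e^{-2\kappa/a}$. A
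union bound over the starting times gives, for large $C_2$,
\begin{equation}\label{close}
\Pr\big(Z(n)>4R^2\text{ for some }n\le\min(T,M)\big)\le Me^{-2\kappa/a}\le\delta/4 .
\end{equation}

Apply Markov's inequality to the fraction of $x\in X$ for which this event occurs.
Outside an event of probability $\delta/2$, if $T\ge M$ then at least half of $X$ lies
in the ellipsoid $\{x:|S(M)^{-1}(\theta(M)-x)|\le2R\}$. Comparing volumes,
\begin{equation}\label{volume}
\log\frac{\det S(0)}{\det S(M)}\le\log2+N\log\frac{2R}{\varepsilon\sqrt D}
\le C'N\log\frac D\varepsilon
\end{equation}
for an absolute constant $C'$.

\emph{Step 3: the kernel shrinks.} The left side of~\eqref{volume} equals
$\frac b2\sum_{n<M}Y'_n$, where $Y'_n=\iota(|\eta|^2-N)\ge-N$. The mean of $Y'_n$ over
$\eta$ is $\tr(H-\gamma hI)=mh$. So for $n<T$ its conditional mean is at least $mh_0$.
Its second moment is at most $2Nm$ by~\eqref{moments}. With $\lambda=h_0/(4N)$, the
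conditional mean of $e^{-\lambda Y'_n}$ is therefore at most $e^{-\lambda mh_0/2}$.
Hence
\[
\Pr\Big(T\ge M,\ \sum_{n<M}Y'_n\le\frac{Mmh_0}{4}\Big)
\le\exp\Big(-\frac{Mmh_0^2}{16N}\Big)\le\frac\delta2
\]
for large $C_3$, because $1/b\ge\log(2/\delta)$. Outside this event, $T\ge M$ implies
that the left side of~\eqref{volume} exceeds $\frac18C_3h_0N\log(D/\varepsilon)$. For
large $C_3$ this contradicts~\eqref{volume}. Thus $\Pr(T\ge M)\le\delta$.

For a convex cost take $v=J^*+\varepsilon V$. Then $X$ contains
$\theta^*+\varepsilon(E_0-\theta^*)$, and the level sets above $J^*$ are null.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_noise}]
Keep the notation above, with $v=J^*+\varepsilon V$, and put
$\Delta=\delta\varepsilon V/(15RM)$. For large $C_4$, Markov's inequality shows that
all $3M$ estimates have error at most $\Delta$ with probability at least $1-\delta$.
Run the exact algorithm with the same perturbations. On that event the two runs agree
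until a step of the exact run has $|f(\eta)-\ell|\le2\Delta$.

Consider a step $n<T$ of the exact run at which $u=S^{-1}(\theta-\theta^*)$ has norm at
most $2R$. Put $w=\ell+2\Delta$ and $s=5\Delta/(w-J^*)\le5\Delta/(\varepsilon V)$. By
convexity,
\[
\{f\le w-5\Delta\}\supseteq(1-s)\{f\le w\}-su .
\]
For $q\ge0$ the density $G^e$ is radially nonincreasing and log-concave. Scaling a set
by $1-s$ therefore lowers its measure by at most $sN$. Translating it by $su$ lowers
its measure by at most $G^e(|\eta_1|\le s|u|/2)\le s|u|$, since a log-concave density
of variance one is bounded by one. So $|f(\eta)-\ell|\le2\Delta$ has conditional
probability at most $3Rs\le\delta/M$.

Combine this with~\eqref{close} for $x=\theta^*$ and with Theorem~\ref{thm_alg}. With
probability at least $1-4\delta$, all estimates are accurate and the noisy run visits
$\theta(T)$ with $T<M$. Its output then has cost at most
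$v+2\Delta\le J^*+2\varepsilon V$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Akimoto} Y.~Akimoto. Analysis of a natural gradient algorithm on monotonic
convex-quadratic-composite functions. In \emph{Proc.\ GECCO}, 2012.
\bibitem{AAH} Y.~Akimoto, A.~Auger and N.~Hansen. Convergence of the continuous time
trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions.
In \emph{Proc.\ PPSN}, 2012.
\bibitem{ANOK} Y.~Akimoto, Y.~Nagata, I.~Ono and S.~Kobayashi. Bidirectional relation
between CMA evolution strategies and natural evolution strategies. In
\emph{Proc.\ PPSN}, 2010.
\bibitem{BJLR} A.~Bakhtiari, K.~Jamieson, T.~Lattimore and L.~Ratliff. Adversarial
bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BOB} M.~Berkane, K.~Oden and P.~M.~Bentler. Geodesic estimation in elliptical
distributions. \emph{J.\ Multivariate Anal.}, 63, 1997.
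\bibitem{Beyer} H.-G.~Beyer. Convergence analysis of evolutionary algorithms that are
based on the paradigm of information geometry. \emph{Evol.\ Comput.}, 22, 2014.
\bibitem{Bhatnagar07} S.~Bhatnagar. Adaptive Newton-based multivariate smoothed
functional algorithms for simulation optimization. \emph{ACM Trans.\ Model.\ Comput.\
Simul.}, 18, 2007.
\bibitem{Borell} C.~Borell. Convex measures on locally convex spaces.
\emph{Ark.\ Mat.}, 12, 1974.
\bibitem{GDB12} D.~Ghoshdastidar, A.~Dukkipati and S.~Bhatnagar. Smoothed functional
algorithms for stochastic optimization using $q$-Gaussian distributions.
arXiv:1206.4832, 2012.
\bibitem{GDB13} D.~Ghoshdastidar, A.~Dukkipati and S.~Bhatnagar. Newton based stochastic
optimization using $q$-Gaussian smoothed functional algorithms. arXiv:1311.2296, 2013.
\bibitem{Gissler} A.~Gissler. \emph{Linear Convergence of Evolution Strategies with
Covariance Matrix Adaptation}. PhD thesis, Institut Polytechnique de Paris, 2024.
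\bibitem{xNES} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra and J.~Schmidhuber.
Exponential natural evolution strategies. In \emph{Proc.\ GECCO}, 2010.
\bibitem{JA} G.~A.~Jastrebski and D.~V.~Arnold. Improving evolution strategies through
active covariance matrix adaptation. In \emph{Proc.\ IEEE CEC}, 2006.
\bibitem{KB} K.~Kartikey and S.~Bhatnagar. Finite-time analysis of multi-timescale
stochastic optimization algorithms. arXiv:2603.29380, 2026.
\bibitem{KK} V.~Ya.~Katkovnik and O.~Yu.~Kulchitsky. Convergence of a class of random
search algorithms. \emph{Autom.\ Remote Control}, 1972.
\bibitem{Khan} M.~E.~Khan, W.~Lin, V.~Tangkaratt, Z.~Liu and D.~Nielsen. Variational
adaptive-Newton method for explorative learning. arXiv:1711.05560, 2017.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. Stochastic estimation of the maximum of a
regression function. \emph{Ann.\ Math.\ Statist.}, 23, 1952.
\bibitem{LN} Z.~Landsman and J.~Ne\v{s}lehov\'a. Stein's lemma for elliptical random
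vectors. \emph{J.\ Multivariate Anal.}, 99, 2008.
\bibitem{LG} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit
convex optimisation. In \emph{Proc.\ COLT}, 2023.
\bibitem{LSV} Y.~T.~Lee, A.~Sidford and S.~Vempala. Efficient convex optimization with
membership oracles. In \emph{Proc.\ COLT}, 2018.
\bibitem{Mascarenhas} W.~F.~Mascarenhas. Newton's iterates can converge to
non-stationary points. \emph{Math.\ Program.}, 112, 2008.
\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{IGO} Y.~Ollivier, L.~Arnold, A.~Auger and N.~Hansen. Information-geometric
optimization algorithms: a unifying picture via invariance principles.
\emph{J.\ Mach.\ Learn.\ Res.}, 18, 2017.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci.\ Math.\ (Szeged)}, 34, 1973.
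\bibitem{SGS} T.~Schaul, T.~Glasmachers and J.~Schmidhuber. High dimensions and heavy
tails for natural evolution strategies. In \emph{Proc.\ GECCO}, 2011.
\bibitem{Spall92} J.~C.~Spall. Multivariate stochastic approximation using a
simultaneous perturbation gradient approximation. \emph{IEEE Trans.\ Automat.\ Control},
37, 1992.
\bibitem{Spall00} J.~C.~Spall. Adaptive stochastic approximation by the simultaneous
perturbation method. \emph{IEEE Trans.\ Automat.\ Control}, 45, 2000.
\bibitem{NES} D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters and
J.~Schmidhuber. Natural evolution strategies. \emph{J.\ Mach.\ Learn.\ Res.}, 15, 2014.
\bibitem{FR} Affine invariant convergence of Fisher--Rao gradient flows and their
discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.
\bibitem{ES} A stochastic optimization perspective on evolution strategies.
arXiv:2612.39859, 2027.
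\end{thebibliography}

\end{document}
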